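# Stable Algorithmic Recourse for Arbitrary Classifiers

Claude

*Autonomous unpublished manuscript*

### Sharp Rates via Weighted Counterfactuals

**Abstract.** A counterfactual explanation tells a rejected applicant which nearby input a classifier would have accepted. For general classifiers, such an explanation cannot depend continuously on the applicant (Fokkema, de Heide and van Erven, 2023). We determine how much stability is recovered by returning a weighted set of counterfactuals, each of them valid and within a factor $1+\epsilon$ of the cheapest. For $\ell_p$ costs on $\mathbb R^d$, the best $1$-Wasserstein Lipschitz constant achievable for every classifier is $\Theta(d^{\max\{1/2,1/p\}}/\epsilon)$. Exactly $d+1$ counterfactuals per applicant are necessary and sufficient for Lipschitz stability, and $O(d\log d)$ attain the optimal order when $p\le2$. Changes to the classifier are harder. If the acceptance region moves by $\delta$ in Hausdorff distance, our explanations move by $O(d\delta(\epsilon^{-1}+\log\frac1\delta))$. The term $d\delta/\epsilon$ is necessary. Moreover, already in the plane, every method must sometimes move by $\Omega(\delta\log\frac1\delta/\log\log\frac1\delta)$. Lipschitz stability under model shift is therefore impossible, even with randomization and with no bound on the cost.

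**Keywords** Algorithmic Recourse · Counterfactual Explanations · Robustness · Optimal Transport · Lipschitz Selections

**MSC (2020)** 68T05 · 49Q22 · 54C65 · 46B85

## 1 Introduction

Counterfactual explanations [25] are a standard way to make automated decisions contestable. A classifier accepts the inputs in a region $A\subseteq\mathbb R^d$, and a rejected applicant $x$ is shown a nearby point of $A$. Similar applicants should receive similar advice, yet small changes to $x$ can alter the advice completely [20]. Fokkema, de Heide and van Erven [7] proved that this is unavoidable: no single-valued method provides recourse and is continuous for every model.

As a way around this obstruction, they proposed returning several explanations at once. Leofante and Potyka [16] proved a weak form of robustness for the set of *all* near-optimal counterfactuals, which is typically infinite, and designed a practical method that returns a diverse subset. To our knowledge, no method in this literature (see [9, 24]) is guaranteed to be valid, nearly cheapest and Lipschitz for every classifier. We divide the problem into three questions.

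(i) **Problem 1 - Robustness to the Input.** *Can valid, nearly cheapest recourse be Lipschitz in the applicant for every classifier, and what is the best constant?*

(ii) **Problem 2 - Short Explanations.** An applicant can only examine a short list. *How many counterfactuals does robustness require?*

(iii) **Problem 3 - Robustness to the Model.** Classifiers are retrained. *How far must the advice move when the acceptance region moves by $\delta$?*

We solve Problem 1 up to an absolute constant and Problem 2 exactly. In each fixed dimension $d\ge2$, we solve Problem 3 up to a factor of order $\log\log(1/\delta)$.

**The Perturb-and-Solve Mechanism.** Our explanations are probability measures on $A$, compared in the $1$-Wasserstein distance $\mathcal W_1$. Each construction draws a query point near $x$, at a scale proportional to the distance from $x$ to $A$, and passes it to a counterfactual solver. For Problems 1 and 2 the solver may be arbitrarily discontinuous. These ingredients have precedents: measure-valued outputs meet non-convex constraints in [12], perturbation smooths optimizers in [2], and transport distances measure the stability of algorithms in [13].

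**Connection to Lipschitz Extension.** Lipschitz maps from $\mathbb R^d$ to measures on a subset are known as *random projections* [1]. They underlie the extension theorems of Johnson, Lindenstrauss and Schechtman [10], Lee and Naor [15], and Naor [18]. That work yields the order $d^{\max\{1/2,1/p\}}$ when a constant-factor loss in cost is acceptable. The same order governs random partitions of $\ell_p^d$ [4, 18], while the Euclidean extension lower bound of [17] has order $d^{1/4}$. Our upper bound for Problem 1 adapts these ideas to nearly optimal cost. The main new point for that problem is the matching lower bound.

**Informal Theorem 1 (The Price of Robust Recourse).** *Every classifier admits valid recourse that overpays by at most a factor $1+\epsilon$ and has Lipschitz constant $O(d^{\max\{1/2,1/p\}}/\epsilon)$. This order is optimal jointly in $d$ and $\epsilon$.*

**Informal Theorem 2 (The Number of Counterfactuals).** *Lists of $d+1$ weighted counterfactuals always suffice for Lipschitz recourse. For some classifiers, lists of $d$ do not even allow continuity.*

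Work on model shift usually seeks one counterfactual that stays valid for a prescribed family of models [22, 23]. Problem 3 asks for advice that is valid for the current model and changes little when the model changes. For compact convex sets, the Steiner point is a selection that is Lipschitz in the Hausdorff distance [19]. One might expect randomization to remove the need for convexity. It fails to do so, by a nearly logarithmic factor.

**Informal Theorem 3 (Model Shift Costs a Logarithm).** *For fixed $d\ge2$ and $\epsilon$, the least worst-case movement of the advice under a shift of size $\delta$ lies between the orders $\delta\log\frac1\delta/\log\log\frac1\delta$ and $\delta\log\frac1\delta$.*

### Weighted Recourse Rules

Fix $p\in[1,\infty]$ and write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^d$. An *acceptance region* is any non-empty closed set $A\subseteq\mathbb R^d$. The cheapest recourse at $x$ costs $r_A(x)=\min_{a\in A}\|a-x\|$.

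**Definition 1 (Recourse Rule).** A *recourse rule* for $A$ assigns to each $x\in\mathbb R^d$ a probability measure $\mu_x$ on $A$ with finite mean.

- It is *$\epsilon$-efficient* if $\|y-x\|\le(1+\epsilon)r_A(x)$ for all $x$ and all $y\in\operatorname{supp}\mu_x$.
- It is *$L$-robust* if $\mathcal W_1(\mu_x,\mu_{x'})\le L\|x-x'\|$ for all $x,x'$.
- Its *size* is $\sup_x\#\operatorname{supp}\mu_x$.

A *recourse method* assigns a rule $x\mapsto\mu_{A,x}$ to every acceptance region $A$.

**Definition 2 (Solver).** For $\alpha\ge1$, an *$\alpha$-solver* for $A$ is a Markov kernel $z\mapsto S_z$ with $S_z$ concentrated on $\{a\in A:\|a-z\|\le\alpha r_A(z)\}$.

Returning the lexicographically least nearest point gives a deterministic $1$-solver.

**Example 1 (Why Weights and Why $\mathcal W_1$).** Let $A=\{-1,1\}\subset\mathbb R$. An efficient rule has $\mu_{-1}$ concentrated at $-1$ and $\mu_1$ concentrated at $1$. Its support takes at most three values, so it cannot vary continuously in any metric on unweighted sets. Put $q(x)=\mu_x(\{1\})$. Then $\mathcal W_s(\mu_x,\mu_{x'})=2|q(x)-q(x')|^{1/s}$, so a Lipschitz bound in $\mathcal W_s$ with $s>1$ would force $q$ to be constant.

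### 1.1 Notation

We write $\kappa=d^{\max\{1/2,1/p\}}$. Closed balls $B(x,t)$, the Hausdorff distance $d_H$ and $\mathcal W_1$ refer to $\|\cdot\|$ unless stated otherwise. The Euclidean norm is $|\cdot|$, and $\mathrm{TV}(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|$. The letters $c,C$ and the symbol $O(\cdot)$ denote or hide absolute constants. In particular, these do not depend on $d$ or $p$.

## 2 Main Robustness Results

### 2.1 Robustness to the Input: The General Case

**Theorem 1 (Optimal Robustness).**

(i) **Construction:** *For every $\epsilon\in(0,1]$, every acceptance region has an $\epsilon$-efficient, $(81\kappa/\epsilon)$-robust rule. Sampling from it takes one call to a $1$-solver.*

(ii) **Optimality:** *For every $\epsilon\in(0,1/64]$ there is a finite $A\subset\mathbb R^d$ such that every $L$-robust rule with $\int\|y-x\|\,\mu_x(dy)\le(1+\epsilon)r_A(x)$ for all $x$ satisfies*
$$L\ge\frac{\kappa}{2000\,\epsilon}.$$

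The lower bound only assumes efficiency in expectation. If an $\alpha$-solver is used in (i), the bounds on cost and robustness are both multiplied by $\alpha$.

### 2.2 Rules with Few Counterfactuals

**Theorem 2 (Optimal Size).** *Let $\epsilon\in(0,1]$.*

(i) **Necessity:** *For $A=\mathbb Z^d$, every $\mathcal W_1$-continuous rule whose counterfactuals cost at most a fixed multiple of $r_A$ has size at least $d+1$.*

(ii) **Sufficiency:** *Every acceptance region has an $\epsilon$-efficient, $(Cd^4/\epsilon)$-robust rule of size at most $d+1$. Computing its output takes $d+1$ calls to a deterministic $1$-solver.*

(iii) **Optimal robustness at nearly optimal size:** *If $p\le2$, every acceptance region has an $\epsilon$-efficient, $(C\kappa/\epsilon)$-robust rule of size at most $Cd\log(2d)$.*

Part (ii) combines Whitney covers, as in [10, 14], with diagonally shifted grids, as in [3]. Part (iii) uses a random covering in the manner of Erdős and Rogers [6], with additional control on the directions of nearby centers. It is an existence result, and we make no claim about its running time.

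## 3 Robustness to Model Shift

One method is optimally robust to the input and is also log-Lipschitz in the model.

**Theorem 3 (Simultaneous Robustness).** *For every $\epsilon\in(0,1]$ there is a recourse method whose rules are $\epsilon$-efficient and $(324\kappa/\epsilon)$-robust, and which satisfies*
$$\mathcal W_1(\mu_{A,x},\mu_{A',x})\le C\,d\,\delta\left(\frac1\epsilon+\log\Big(2+\frac{r_A(x)}\delta\Big)\right)\tag{1}$$
*for all $x$, all $\delta>0$ and all $A,A'$ with $d_H(A,A')\le\delta$.*

**Theorem 4 (Lower Bounds for Model Shift).** *Let $d\ge2$. In each case below there are finite sets $A,A'$ with $d_H(A,A')\le\delta$ and $r_A(0),r_{A'}(0)\le1$ for which the inequality holds.*

(i) **Dimension:** *For $\epsilon\in(0,1]$, $0<\delta\le\epsilon/d$, and any method with $\epsilon$-efficient rules,*
$$\mathcal W_1(\mu_{A,0},\mu_{A',0})\ge c\,d\delta/\epsilon .$$

(ii) **No Lipschitz method exists:** *For $0<\delta\le\delta_0$, where $\delta_0$ is absolute, and any recourse method, efficient or not,*
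$$\mathcal W_1(\mu_{A,0},\mu_{A',0})\ge c\,\delta\,\frac{\log(1/\delta)}{\log\log(1/\delta)} .$$

Part (i) is a geometric counterpart of the smoothness trade-off for soft-max functions in [5]. For Euclidean costs, it separates model shift, with rate at least $d/\epsilon$, from input shift, with rate $\sqrt d/\epsilon$.

Part (ii) uses nested circles of points. Sliding the points along one circle barely changes the set, so a stable method must keep transferring mass against the sliding. We slide all scales at once, in such a way that each point's velocity is a reflection of its parent's velocity. Every point then moves at unit speed, while the costs of the transfers add up over the scales.

| Quantity, up to absolute constants | Lower bound | Upper bound |
|---|---|---|
| Lipschitz constant in the input | $\kappa/\epsilon$ | $\kappa/\epsilon$ |
| Number of counterfactuals (exact) | $d+1$ | $d+1$ |
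| Movement per unit of model shift | $\frac d\epsilon+\frac{\log(1/\delta)}{\log\log(1/\delta)}$ | $\frac d\epsilon+d\log\frac1\delta$ |

*Table 1: Worst-case rates, in the parameter ranges of Theorems 1–4. The last row is for $r_A(x)\le1$.*

## 4 Applications

An institution that shows only one counterfactual per applicant can fix a single random seed for everyone.

**Corollary 1 (One Counterfactual and a Shared Seed).** *Let $p\le2$ and $\epsilon\in(0,1]$. For every $A$ there is a random map $Y:\mathbb R^d\to A$ such that, for all $x,x'$,*
$$\|Y(x)-x\|\le(1+\epsilon)r_A(x)\qquad\text{and}\qquad\mathbb E\|Y(x)-Y(x')\|\le(C\kappa/\epsilon)\|x-x'\|.$$

As in [7], the permitted actions may also depend on the applicant.

**Corollary 2 (Applicant-Dependent Constraints).** *Let $x\mapsto A(x)$ be Hausdorff-Lipschitz, with $r_{A(x)}(x)$ bounded. For the method of Theorem 3, the map $x\mapsto\mu_{A(x),x}$ has modulus of continuity at most a constant multiple of $t\log(2+1/t)$.*

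## 5 Conclusion

Weighted counterfactuals overcome the impossibility of robust recourse for every classifier. The optimal Lipschitz constant has order $\kappa/\epsilon$, and the optimal number of counterfactuals is $d+1$. Under model shift, a nearly logarithmic loss is unavoidable. We have not closed the $\log\log$ gap, determined how the logarithmic term depends on $d$, or found the best Lipschitz constant at size exactly $d+1$.

## Appendix A: Background

We use the following standard facts.

**(F1)** Two laws can be coupled to differ with probability equal to their TV distance, and Markov kernels do not increase TV. Hence, if every point of $\operatorname{supp}\mu$ is within $b$ of every point of $\operatorname{supp}\nu$, then $\mathcal W_1(\mu,\nu)\le b\,\mathrm{TV}(\mu,\nu)$. If both laws are carried by a union of sets $F_i$ at mutual distances at least $b$, then $\mathcal W_1(\mu,\nu)\ge\frac b2\sum_i|\mu(F_i)-\nu(F_i)|$.

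**(F2)** For densities $f,g$, put $H=\|\sqrt f-\sqrt g\|_{L^2}$. Then $\mathrm{TV}\le H$, and $H^2$ is subadditive over products.

**(F3)** For non-zero integrable $f,g\ge0$, the laws proportional to $f$ and $g$ satisfy $\mathrm{TV}\le\|f-g\|_{L^1}/\|f\|_{L^1}$.

**(F4)** For $v$ uniform on $\{\pm1\}^d$, we have $\mathbb E|\langle g,v\rangle|\ge|g|/\sqrt2\ge\|g\|_1/\sqrt{2d}$ [21].

**(F5)** If finitely many relatively open sets cover a $d$-cube and none meets two opposite faces, then some point lies in $d+1$ of them. This is Lebesgue's covering theorem [8].

**(F6)** All laws on a countable set can be sampled with one shared seed so that any two samples differ with probability at most twice the TV distance of their laws (correlated sampling, cf. [11]). For example, take independent standard exponential variables $E_z$ and return $\arg\min_zE_z/\nu(z)$.

## Appendix B: Proofs of the Main Robustness Results

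### B.1 Technical Lemmata

In this appendix $r=r_A$. This function is $1$-Lipschitz.

**Lemma 1 (From Queries to Rules).** *Let $\epsilon\in(0,1]$ and $\Lambda\ge2$. For each $x$, let $\nu_x$ be a probability measure on $B(x,\epsilon r(x)/2)$. Suppose that*
$$\mathrm{TV}(\nu_x,\nu_{x'})\le\Lambda\frac{\|x-x'\|}{r(x)}\quad\text{whenever } r(x')\le r(x)\text{ and }\|x-x'\|<\frac{r(x)}2.\tag{2}$$
*For any $\alpha$-solver $S$, the rule $\mu_x=\int S_z\,\nu_x(dz)$ is $\frac92\alpha\Lambda$-robust, and $\mu_x$ is supported in $B(x,\alpha(1+\epsilon)r(x))$.*

*Proof.* If $z\sim\nu_x$ and $y\sim S_z$, then
$$\|y-x\|\le\tfrac\epsilon2r(x)+\alpha(1+\tfrac\epsilon2)r(x)\le\alpha(1+\epsilon)r(x).$$
Let $t=\|x-x'\|$ and assume $r(x')\le r(x)$. By (F1),
$$\mathcal W_1(\mu_x,\mu_{x'})\le(4\alpha r(x)+t)\,\mathrm{TV}(\nu_x,\nu_{x'}).$$
If $t\ge r(x)/2$, this is at most $9\alpha t$. Otherwise it is at most $\frac92\alpha\Lambda t$ by (2). ∎

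For $x\in A$, the measure $\nu_x$ must be the point mass at $x$. We therefore only define $\nu_x$ for $x\notin A$.

**Lemma 2 (Bounded Noise).** *Let $Z$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$. For $h\ge h'>0$, the laws of $x+hZ$ and $x'+h'Z$ satisfy*
$$\mathrm{TV}\le\frac3{h'}\Big(|x-x'|+\sqrt d\,(h-h')\Big).$$

*Proof.* Let $\psi(z)=\cos(\pi z/2)\mathbf 1_{[-1,1]}(z)$. This is a compactly supported Lipschitz function with $\|\psi\|_{L^2}=1$ and $\|\psi'\|_{L^2}=\pi/2$. Consider the map $(a,h)\mapsto h^{-1/2}\psi((\cdot-a)/h)\in L^2$. Its partial derivatives have norms $\pi/(2h)$ and $\|\psi/2+z\psi'\|_{L^2}/h$, both at most $3/h$. So the $k$-th coordinates of the two laws have $H\le3(|x_k-x'_k|+h-h')/h'$. Apply (F2) and Minkowski's inequality. ∎

**Lemma 3 (A Sparse Partition of Unity).** *There are a locally finite set $\Gamma\subset\mathbb R^d$ and probability measures $\sigma_x$ on $\{z\in\Gamma:|z-x|\le1\}$, each with at most $Cd\log(2d)$ atoms, such that $\mathrm{TV}(\sigma_x,\sigma_{x'})\le C\sqrt d\,|x-x'|$.*

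*Proof.* Balls are Euclidean in this proof. Let $k=C_1d\log(2d)$ and $\eta=1/(4d)$. Take a Poisson process on $\mathbb R^d/5\mathbb Z^d$ with an average of $k$ points per unit ball, and let $\Gamma$ be its periodic lift.

Fix a point $w$ and a unit vector $v$, and let $\Gamma_w=\Gamma\cap B(w,1+\eta)$. Its expected size is at most $2k$. If $U$ is uniform on $B(0,1+\eta)$, then $\mathbb Ee^{t\langle U,v\rangle}\le e^{2t^2/d}$, so $\mathbb Ee^{1+\sqrt d|\langle U,v\rangle|}\le2e^3$. The exponential formula for Poisson processes and Markov's inequality give
$$\sum_{z\in\Gamma_w}\big(1+\sqrt d\,|\langle z-w,v\rangle|\big)\le82k\tag{3}$$
except with probability at most $e^{4e^3k-82k}\le e^{-k}$.

The ball $B(w,1-2\eta)$ contains at least $k/2$ points on average. By Chernoff's bound it contains at least $k/4$, except with probability at most $e^{-k/16}$.

Take an $\eta$-net of the torus with at most $(Cd^{3/2})^d$ points, and a $\frac12$-net of the sphere with at most $5^d$ points. For large $C_1$, some realization of $\Gamma$ satisfies both estimates for all $w$ and $v$ in these nets. A seminorm is at most twice as large on the sphere as on a $\frac12$-net. Comparing an arbitrary $x$ with a net point within distance $\eta$, we obtain from (3)
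$$\#(\Gamma\cap B(x,1))\le82k,\qquad\sum_{z\in\Gamma\cap B(x,1)}|\langle z-x,v\rangle|\le\frac{185k}{\sqrt d}|v|\quad\text{for all }v.$$

Let $\phi_z(x)=(1-|x-z|^2)_+$. At least $k/4$ of these numbers are at least $\eta$, so $\sum_z\phi_z(x)\ge k/(16d)$. Integrating the preceding bound along a segment gives
$$\sum_z|\phi_z(x)-\phi_z(x')|\le370k\,|x-x'|/\sqrt d .$$
Let $\sigma_x(\{z\})$ be proportional to $\phi_z(x)$ and apply (F3). ∎

### B.2 Proof of Theorem 1

**Part (i).** Let $\nu_x$ be the law of $x+h(x)Z$, where $h(x)=\epsilon r(x)/(2d^{1/p})$. It is supported in $B(x,\epsilon r(x)/2)$. In the situation of (2) we have $r(x')\ge r(x)/2$. Also $d^{1/p}|v|\le\kappa\|v\|$ for all $v$. Lemma 2 therefore gives (2) with
$$\Lambda=12\kappa/\epsilon+6\sqrt d\le18\kappa/\epsilon,$$
and Lemma 1 applies.

**Part (ii).**

**Step 1 - The acceptance region.** Let $M=\frac1{16\epsilon}-1$, so that $M\ge\frac3{64\epsilon}\ge3$. Let $\theta=2^{-p}/16$, with $\theta=0$ if $p=\infty$. Choose a maximal set $\mathcal C\subseteq\{\pm1\}^d$ with pairwise Hamming distances greater than $\theta d$, and let $A=M\mathcal C$. Distinct points of $A$ are at distance at least
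$$\Delta=Md^{1/p}/16.$$

**Step 2 - Cheap counterfactuals correlate with the input.** For $z\in[-1,1]^d$ and $s\in\{\pm1\}^d$, put
$$R(z)=d^{-1/p}\big\|(M-|z_k|)_k\big\|\in[M-1,M],\qquad w(s,z)=\frac1d\sum_k(-s_kz_k)_+ .$$
Let $p<\infty$. Jensen's inequality, convexity and $R\le M$ give
$$d^{-1}\|Ms-z\|^p\ge R^p+(M+w)^p-M^p\ge(R+w)^p .$$
By maximality, some $s\in\mathcal C$ differs from a sign vector of $z$ in at most $\theta d$ places. Since $M+1\le2R$, this $s$ satisfies
$$d^{-1}\|Ms-z\|^p\le R^p+2\theta p(M+1)^{p-1}\le R^p+\tfrac p{16}R^{p-1}\le\big(R+\tfrac1{16}\big)^p .$$
Thus, for all $s$ and $z$,
$$d^{-1/p}\|Ms-z\|\ge R(z)+w(s,z),\qquad d^{-1/p}r(z)\le R(z)+\tfrac1{16}.\tag{4}$$
For $p=\infty$, the first inequality follows by taking limits, and the second holds because $\mathcal C=\{\pm1\}^d$.

Let $q_s(z)=\mu_z(\{Ms\})$. The cost assumption and (4) give
$$\sum_sq_s(z)\,w(s,z)\le\tfrac1{16}+\epsilon(M+1)=\tfrac18 .$$
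Since $\langle s,z\rangle=\|z\|_1-2d\,w(s,z)$, a uniform $z\in[-1,1]^d$ satisfies
$$\mathbb E\sum_sq_s(z)\langle s,z\rangle\ge d/4.\tag{5}$$

**Step 3 - Correlation forces large gradients.** By (F1),
$$\tfrac\Delta2\sum_s|q_s(z)-q_s(z')|\le L\|z-z'\|,$$
so each $q_s$ is Lipschitz. Integration by parts gives $\mathbb E[z_kq_s]=\frac12\mathbb E[(1-z_k^2)\partial_kq_s]$. Hence (5) implies $\mathbb E\sum_s\|\nabla q_s\|_1\ge d/2$.

Choose an interior point where all $q_s$ are differentiable and $\sum_s\|\nabla q_s\|_1\ge d/2$. At that point,
$$L\|v\|\ge\tfrac\Delta2\sum_s|\langle\nabla q_s,v\rangle|\qquad\text{for all }v.$$
Averaging over the coordinate vectors gives $L\ge\Delta/4$. Averaging over the sign vectors and using (F4) gives $Ld^{1/p}\ge\Delta\sqrt d/(4\sqrt2)$. Therefore $L\ge M\kappa/(64\sqrt2)\ge\kappa/(2000\epsilon)$. ∎

### B.3 Proof of Theorem 2

**Part (i).** By continuity and (F1), the sets $\{x:\mu_x(\{a\})>0\}$, $a\in\mathbb Z^d$, are open. They cover $\mathbb R^d$. Since $r$ is bounded, each lies within a fixed distance of its point $a$. Apply (F5) to a sufficiently large cube.

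**Part (ii).** Let $b=d+2$ and $\mathbf 1=(1,\dots,1)$. For $j=0,\dots,d$, let $\mathcal D_j$ consist of the cubes
$$b^m\Big(k+\tfrac j{d+1}\mathbf 1+[0,1)^d\Big),\qquad m\in\mathbb Z,\ k\in\mathbb Z^d .$$
Since $bj/(d+1)=j+j/(d+1)$, any two cubes of $\mathcal D_j$ are nested or disjoint.

Call $Q$ *admissible* if $\operatorname{diam}Q\le\frac\epsilon2\inf_Qr$. For $x\notin A$, every cube containing $x$ with diameter at most $\epsilon r(x)/3$ is admissible, and no cube containing $x$ with diameter above $\epsilon r(x)/2$ is. So the maximal admissible cubes of $\mathcal D_j$ partition $\mathbb R^d\setminus A$.

For each $j$ and each such cube $Q$, let $\phi_{j,Q}(x)$ be the $\ell_\infty$ distance from $x$ to the complement of $Q$. Define $\nu_x$ by placing weight $\phi_{j,Q}(x)$ at the center of $Q$ and normalizing. It has at most $d+1$ atoms, all in $B(x,\epsilon r(x)/2)$.

We bound the total weight from below. Let $h$ be the largest integer power of $b$ with $d^{1/p}h\le\epsilon r(x)/3$. In each coordinate, the walls of the $d+1$ grids of side $h$ together form the lattice $\frac h{d+1}\mathbb Z$. So each coordinate of $x$ is closer than $\frac h{2(d+1)}$ to a wall of at most one grid. There are only $d$ coordinates, so some grid has no wall this close. Its cube containing $x$ is admissible, and hence
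$$\sum_{j,Q}\phi_{j,Q}(x)\ge\frac h{2(d+1)}\ge\frac{\epsilon r(x)}{6b(d+1)d^{1/p}} .$$
Each $\phi_{j,Q}$ is $1$-Lipschitz, so $\sum_{j,Q}|\phi_{j,Q}(x)-\phi_{j,Q}(x')|\le2(d+1)\|x-x'\|$. By (F3), condition (2) holds with $\Lambda=144d^4/\epsilon$. Apply Lemma 1 with a deterministic $1$-solver.

**Part (iii).** Put
$$\rho(x)=\tfrac14\epsilon r(x)d^{1/2-1/p},\qquad\theta_m(x)=\big(1-|m-\log_2\rho(x)|\big)_+\quad(m\in\mathbb Z).$$
The weights $\theta_m(x)$ sum to one. At most two are positive, and those have $\rho(x)/2<2^m<2\rho(x)$.

Let $\sigma^m_x$ be the image under $z\mapsto2^mz$ of the measure $\sigma_{2^{-m}x}$ of Lemma 3, and set $\nu_x=\sum_m\theta_m(x)\sigma_x^m$. This measure has $O(d\log(2d))$ atoms. Since $p\le2$, they lie within $\ell_p$ distance $2\rho(x)d^{1/p-1/2}=\epsilon r(x)/2$ of $x$. In the situation of (2),
$$\mathrm{TV}(\nu_x,\nu_{x'})\le\log_2\frac{r(x)}{r(x')}+\frac{C\sqrt d\,|x-x'|}{\rho(x)}\le\frac{C'd^{1/p}}\epsilon\cdot\frac{\|x-x'\|}{r(x)} .$$
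Apply Lemma 1 with a deterministic $1$-solver. ∎

## Appendix C: Proofs for Model Shift

### C.1 Proof of Theorem 3

**Lemma 4 (A Model-Stable Solver).** *For every $\epsilon\in(0,1]$ there are $(1+\epsilon)$-solvers $S_A$, one for each $A$, such that (1) holds with $S_{A,x},S_{A',x}$ in place of $\mu_{A,x},\mu_{A',x}$.*

*Proof.* **Step 1 - Construction.** If $x\in A$, return $x$. Otherwise let $r=r_A(x)$ and draw $s$ uniformly from $[r,2r]$. Put
$$s_j=2^{-j}s,\qquad\tau_j=\tfrac15\epsilon s\,2^{-j/2},\qquad b_j=r+\tau_1+\dots+\tau_j\le(1+\epsilon)r,$$
and define
$$g_j(z)=\sup_{a\in A}\Big(\min\Big\{1-\frac{\|a-z\|}{s_j},\ \frac{b_j-\|a-x\|}{\tau_j}\Big\}\Big)_+ .$$
Start at $Z_0=x$. For $j\ge1$, draw $Z_j$ from $B(Z_{j-1},3s_j)$ with density proportional to $g_j^d$.

We claim that, almost surely, for each $j$ some $a\in A$ satisfies $\|a-Z_j\|\le s_j$ and $\|a-x\|\le b_j$. For $j=0$, take a nearest point. If $a$ works at step $j-1$, then $g_j\ge\frac12$ on $B(a,s_j/2)\subset B(Z_{j-1},3s_j)$. With respect to normalized volume on the larger ball, this gives
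$$\|g_j\|_{L^d}\ge1/12.\tag{6}$$
So the density is well defined, and $g_j(Z_j)>0$ proves the claim at step $j$.

The sequence $Z_j$ converges to a point $Y$ with $\|Y-Z_j\|\le3s_j$. By the claim, $Y\in A$ and $\|Y-x\|\le(1+\epsilon)r$. Let $S_{A,x}$ be the law of $Y$. Every step of the construction is Borel in $x$.

**Step 2 - Coupling the scales.** Let $r=r_A(x)$ and $r'=r_{A'}(x)$. Since $|r-r'|\le\delta$, exchanging $A$ and $A'$ changes (1) only by a constant factor, so assume $r\ge r'$. Both outputs lie in $B(x,2r)$. If $\delta\ge r/2$, they are within $8\delta$ of each other.

Otherwise, couple the two initial scales so that they differ with probability at most $2\delta/r$. That event contributes at most $8\delta$ to the expected distance.

**Step 3 - Coupling the chains.** Given a common scale $s$,
$$\sup|g_j-g_j'|\le\beta_j:=\delta/s_j+2\delta/\tau_j .$$
Suppose $Z_{j-1}=Z'_{j-1}$. Pointwise, $|g_j^d-(g'_j)^d|\le d\beta_j\big(g_j^{d-1}+(g'_j)^{d-1}\big)$. Apply Hölder's inequality, then (F3) with the larger integral in the denominator, and then (6). The two laws of the next step have TV distance at most $24d\beta_j$.

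Couple each step optimally until the chains first differ. If this happens at step $j$, then $\|Y-Y'\|\le6s_{j-1}=12s_j$. If they agree up to step $n=\lceil\log_2(s/\delta)\rceil$, then $\|Y-Y'\|\le6\delta$. Hence
$$\mathbb E\|Y-Y'\|\le6\delta+288d\sum_{j=1}^ns_j\beta_j\le6\delta+288d\delta\,(n+25/\epsilon).$$
Since $s\le2r$, this proves the lemma. ∎

*Proof of Theorem 3.* Use the queries of Theorem 1(i) and the solver of Lemma 4, both with parameter $\epsilon/3$. By Lemma 1, the cost factor is at most $(1+\epsilon/3)^2\le1+\epsilon$, and the robustness constant is at most $324\kappa/\epsilon$.

To prove (1), let $r=\max\{r_A(x),r_{A'}(x)\}$. Both outputs lie in $B(x,2r)$, so we may assume $\delta<r/2$. By Lemma 2, the two queries can be coupled to differ with probability at most $6\sqrt d\,\delta/r$. That event contributes at most $24\sqrt d\,\delta$. When the queries coincide at $z$, we have $r_A(z)\le2r$, and Lemma 4 applies at $z$. ∎

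### C.2 Proof of Theorem 4(i)

**Step 1 - The regions.** Let $u_0,\dots,u_m$ be a maximal $\frac14$-separated subset of the unit sphere. The balls of radius $\frac12$ about these points cover the shell $\frac34\le\|y\|\le\frac54$. Comparing volumes gives $m\ge2^d-1\ge e^{d/2}$.

Let $J=\lceil6\epsilon/\delta\rceil\le7\epsilon/\delta$. For $k\in\{0,\dots,J\}^m$, set
$$A(k)=\tfrac13\Big(\{(1+2\epsilon)u_0\}\cup\{(1+k_i\delta)u_i:1\le i\le m\}\Big).$$
Then $r_{A(k)}(0)\le1$. Radial projection is $2$-Lipschitz outside the open unit ball, so points of these sets on different rays are at least $1/24$ apart.

Let $q_i(k)$ be the mass that $\mu_{A(k),0}$ gives to the $i$-th ray. Efficiency has two consequences:

- $q_i(k)=0$ if $k_i=J$, because $1+6\epsilon>(1+\epsilon)(1+2\epsilon)$;
- $q_0(k)=0$ if some $k_i=0$.

**Step 2 - A random pair.** Define $\theta>0$ by $(1+\theta)^J=m$. Put $\phi_l=\theta(1+\theta)^l/(2m)$ for $0\le l<J$, and $\phi_{-1}=0$. Draw the pairs $(k_i,k_i')$ independently from the law with mass $1/m$ at $(0,0)$ and mass $\phi_l$ at each of $(l,l+1)$ and $(l+1,l)$. These masses sum to one.

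The vectors $k$ and $k'$ have the same law, and $d_H(A(k),A(k'))\le\delta$. A direct calculation gives
$$\phi_l-\phi_{l-1}=\frac\theta{2+\theta}\,\mathbb P(k_i=l)\qquad(0\le l<J).$$

Let $Q_i(l)=\mathbb E[q_i(k)\mid k_i=l]$, so that $Q_i(J)=0$. By independence and summation by parts,
$$\begin{aligned}\mathbb E\,\mathrm{TV}(q(k),q(k'))&\ge\sum_{i\ge1}\mathbb E\big[(q_i(k)-q_i(k'))\mathbf 1_{k_i'=k_i+1}\big]\\&=\sum_{i\ge1}\sum_{l<J}\phi_l\big(Q_i(l)-Q_i(l+1)\big)=\frac\theta{2+\theta}\,\mathbb E[1-q_0(k)].\end{aligned}$$
Some $k_i$ vanishes with probability at least $1-(1-1/m)^m\ge\frac12$. Also $\theta\ge(\log m)/J\ge d\delta/(14\epsilon)$. Since $d\delta/\epsilon\le1$, the last expression is at least $c\,d\delta/\epsilon$. Now apply (F1). ∎

### C.3 Proof of Theorem 4(ii)

**Step 1 - Reduction.** We use finite subsets $K$ of the disc of radius $\frac12$ about $0$ in a coordinate plane. There the $\ell_p$ and Euclidean norms agree up to a factor $\sqrt2$, so it suffices to work with Euclidean distances.

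Write $\mu_K=\mu_{K,0}$. Let $L\delta$ be the supremum of $\mathcal W_1(\mu_K,\mu_{K'})$ over such pairs with $d_H(K,K')\le\delta$. Then
$$\mathcal W_1(\mu_K,\mu_{K'})\le2Lt\qquad\text{if }d_H(K,K')\le t\text{ and }t\ge\delta.\tag{7}$$
To see this, interpolate linearly between all pairs $a\in K$, $a'\in K'$ with $|a-a'|\le t$, in $\lceil t/\delta\rceil$ steps.

Let $C_0\ge28$ be an absolute integer, to be fixed in Step 6. The constants hidden by $O(\cdot)$ below do not depend on it. Let $n$ be the largest positive integer with $(C_0n)^{-3n-3}\ge\delta$. For small $\delta$, we have $n\ge c\log(1/\delta)/\log\log(1/\delta)$. It suffices to prove $L\ge n/16$, so we may assume $L\le n$. Put
$$N=C_0n,\qquad R_j=N^{-3j},\qquad\rho_j=R_j/N,\qquad h=R_{n+1}\ge\delta .$$

**Step 2 - Nested circles.** Let $U$ consist of $N^2$ equally spaced unit vectors. For a unit vector $u$, let $P_u=I-uu^\top$. For a word $e=(e_1,\dots,e_n)\in U^n$, define orthogonal matrices
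$$T_0=I,\qquad T_j=(I-2P_{e_j})T_{j-1}.$$
For parameters $x=(x_0,\dots,x_n)$ with $x_j\in[0,\rho_j]^2$, define
$$\xi_j(e,x)=R_je_j-2P_{e_j}T_{j-1}x_j,\qquad y_e(x)=x_0+\sum_{j=1}^n\xi_j(e,x),$$
and let $K(x)=\{y_e(x):e\in U^n\}$. The two terms of $\xi_j$ are orthogonal, and
$$|\xi_j-R_je_j|\le3\rho_j,\qquad\sum_{i=j+1}^nR_i\le\sum_{i=j+1}^n|\xi_i|\le2R_{j+1}.\tag{8}$$
In particular, $K(x)$ lies in the disc.

If two words $e,e'$ first differ at position $j$, define their *gap* by $g=R_j|e_j-e_j'|$. Then $g\ge4NR_{j+1}$. Since $\|P_u-P_{u'}\|_{\rm op}\le2|u-u'|$, we have
$$|y_e(x)-y_{e'}(x')|\ge\Big(1-\frac6N\Big)g-4R_{j+1}\ge\frac34g\qquad\text{if }x_i=x'_i\text{ for all }i\le j.\tag{9}$$
So the points $y_e(x)$ are distinct, and $\mu_{K(x)}$ defines a law on words. Write $\mathbb E_x$ for expectation under this law, and set
$$\Phi_j(e)=R_jT_{j-1}^\top e_j,\qquad\Phi=\sum_{j=1}^n\Phi_j,\qquad G(x)=\mathbb E_x\Phi\in\mathbb R^2 .$$

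**Comment:** *We show that $G$ changes at rate $O(L)$ when all parameters move together, although each of $x_1,\dots,x_n$ contributes a constant to that rate on average.*

**Step 3 - Moving all parameters together.** Let $|v|=h$, and write $x\oplus v=(x_0+v,\dots,x_n+v)$. Suppose that both $x$ and $x\oplus v$ lie in the parameter box. Since $-2P_{e_j}T_{j-1}=T_j-T_{j-1}$, the displacement telescopes:
$$y_e(x\oplus v)=y_e(x)+T_nv .$$
Thus every point moves by exactly $h$, and (7) gives $\mathcal W_1(\mu_{K(x)},\mu_{K(x\oplus v)})\le2Lh$.

For distinct words with gap $g$, (8) gives $|\Phi(e)-\Phi(e')|\le g+4R_{j+1}\le2g$. By (9), $|y_e(x)-y_{e'}(x\oplus v)|\ge\frac34g-h\ge\frac12g$. Hence, for all $e,e'$,
$$|\Phi(e)-\Phi(e')|\le4|y_e(x)-y_{e'}(x\oplus v)|.$$
Integrating against an optimal coupling yields
$$|G(x\oplus v)-G(x)|\le8Lh.\tag{10}$$

**Step 4 - Sliding barely changes the set.** Fix $1\le k\le n$, and let $x^\circ=(x_0,\dots,x_{k-1},0,\dots,0)$. Consider the circles of radius $R_k$ about the centers $x_0+\sum_{j<k}\xi_j$. These circles are the same for $x$ and $x^\circ$.

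For one center, let $w=T_{k-1}x_k$ and consider the closed curve $\gamma(u)=R_ku-2P_uw$, $|u|=1$. It has three properties:

- $R_k\le|\gamma(u)|\le R_k+4R_k/N^2$, by orthogonality and $|w|^2\le2\rho_k^2$;
- it winds once around the origin, since $\langle\gamma(u),u\rangle>0$, and so meets every ray;
- it is $2R_k$-Lipschitz.

The set $U$ is $\pi/N^2$-dense in the unit circle. Together with (8), this shows that $K(x)$ is within Hausdorff distance $11R_k/N^2$ of the union of the circles. The same holds for $K(x^\circ)$. Since $22R_k/N^2\ge\delta$, inequality (7) and $L\le n$ give
$$\mathcal W_1(\mu_{K(x)},\mu_{K(x^\circ)})\le44L\rho_k/N\le44\rho_k/C_0.\tag{11}$$

**Step 5 - $G$ is nearly affine in each parameter.** Keep $k$ fixed. Define
$$\Pi(e)=T_{k-1}^\top P_{e_k}T_{k-1},$$
$$\Psi(e,x)=\sum_{j<k}\Phi_j(e)+T_{k-1}^\top\xi_k(e,x)=\sum_{j\le k}\Phi_j(e)-2\Pi(e)x_k .$$
Each $\Pi(e)$ is an orthogonal projection with trace $1$. For any words $e,e'$, put $\ell=|y_e(x)-y_{e'}(x^\circ)|$. We claim that
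$$|\Psi(e,x)-\Psi(e',x^\circ)|\le4\ell+4R_{k+1},\qquad\|\Pi(e)-\Pi(e')\|_{\rm op}\le\frac{2(\ell+7\rho_k)}{R_k}.\tag{12}$$

Suppose first that the words agree before position $k$. They then share $T_{k-1}$. By (8), the first difference in (12) equals $|\xi_k(e,x)-\xi_k(e',x^\circ)|\le\ell+4R_{k+1}$. Also $R_k|e_k-e'_k|\le\ell+7\rho_k$, which gives the second bound.

Otherwise the words first differ at some $j<k$, with gap $g$. By (8), the first difference is at most $2g$. By (9), $\ell\ge\frac34g\ge R_k$. Both bounds follow, and the claim is proved.

Put $b_k=\mathbb E_{x^\circ}\Psi(\cdot,x^\circ)$ and $B_k=\mathbb E_{x^\circ}\Pi$. These depend only on $x_0,\dots,x_{k-1}$, and $\operatorname{tr}B_k=1$. By the definition of $\Psi$,
$$G(x)=\mathbb E_x\Psi(\cdot,x)+2(\mathbb E_x\Pi)\,x_k+O(R_{k+1}).$$
Integrate (12) against an optimal coupling and use (11). This gives, throughout the parameter box,
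$$G(x)=b_k+2B_kx_k+O(\rho_k/C_0).\tag{13}$$
Since $|G|\le2R_1$, equation (13) also holds for $k=0$, with $b_0=0$ and $B_0=0$.

**Step 6 - Averaging.** Each $\rho_k/h$ is an integer. Draw the $x_k$ independently and uniformly from $h\mathbb Z^2\cap[0,\rho_k)^2$. Let $f_1,f_2$ be the standard basis of the plane, and fix $a\in\{1,2\}$.

Pass from $x$ to $x\oplus hf_a$ by shifting one parameter at a time, in the order $x_n,x_{n-1},\dots,x_0$. All intermediate points lie in the parameter box. When $x_k$ is shifted, $x_0,\dots,x_{k-1}$ are still unchanged, and therefore so are $b_k$ and $B_k$.

Average the increment of $G$ at this step over the $a$-th coordinate of $x_k$. The sum telescopes to $h/\rho_k$ times the difference between the values of $G$ with that coordinate equal to $\rho_k$ and to $0$. By (13), the average equals
$$2hB_kf_a+O(h/C_0).$$
Take the inner product with $f_a$, average over the remaining coordinates, and sum over $a$ and $k$. Since $\operatorname{tr}B_k=1$ for $k\ge1$,
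$$\sum_{a=1}^2\mathbb E\big\langle f_a,\,G(x\oplus hf_a)-G(x)\big\rangle=2nh+O(nh/C_0).$$
Fix $C_0$ so large that the right side is at least $nh$. By (10), the left side is at most $16Lh$. Hence $L\ge n/16$. ∎

## Appendix D: Proofs from the Applications Section

*Proof of Corollary 1.* For $x\notin A$, the query laws $\nu_x$ of Theorem 2(iii) are all carried by one countable set. Sample them as in (F6) and apply a deterministic $1$-solver. Put $Y(x)=x$ on $A$. The proof of Lemma 1 applies to this coupling, with $\mathrm{TV}$ replaced by $2\,\mathrm{TV}$. ∎

*Proof of Corollary 2.* Bound the distance from $\mu_{A(x),x}$ to $\mu_{A(x'),x}$ by (1). Bound the distance from $\mu_{A(x'),x}$ to $\mu_{A(x'),x'}$ by the input robustness in Theorem 3. Add the two bounds. ∎
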